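# Detecting Change on Many Regions: Tight Window Sizes in the Sublinear Regime

Claude

*Autonomous unpublished manuscript*

**Abstract**

A two-window change detector compares $m$ reference points with $n$ current points. We ask how short the windows can be when both distributions are arbitrary and unknown, and the change of interest is spread over $k$ regions. The regions are either disjoint fat shapes in $\mathbb R^d$, or shapes at $k$ labelled sites. Bounds based on VC-dimension ask for at least order $k$ points.

We determine the answer, up to constant factors, for shapes given by one polynomial inequality with $\kappa$ free coefficients and a nondegenerate boundary. For $n\le m\le k$ and $\epsilon\le 1/8$, changes of size $\epsilon$ can be detected with constant error probability if and only if
$$m^{2\kappa+1}\,n^2\,\epsilon^{2\kappa+4}\ \gtrsim\ k^{2\kappa+2}.$$
For $k$ disjoint balls in $\mathbb R^d$, $d\ge2$, and fixed $\epsilon$, equal windows therefore need $\Theta(k^{(2d+4)/(2d+5)})$ points. This is $k^{8/9}$ for discs, while the known exponent for axis-parallel boxes is $6/7$ in every dimension $d\geq 2$. Under the usual measurability conditions, we also show that in both layouts every family of shapes of finite VC-dimension has an exponent below one.

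## 1 Introduction

Kifer, Ben-David and Gehrke [13] proposed to measure a change in a stream on a family $\mathcal A$ of sets chosen by the user:
$$d_{\mathcal A}(P,Q)=2\sup_{A\in\mathcal A}|P(A)-Q(A)|.$$
Their detector estimates this distance from two windows. Its guarantee holds for all distributions, once the windows are long compared with the VC-dimension of $\mathcal A$.

When a change may occur in $k$ places at once, that dimension is at least $k$. Raising an alarm can be easier than estimating a distance, and we study how much easier. In the regime we consider, most affected regions contribute no point to either window.

### 1.1 Applications

**Spatial monitoring.** Events arrive with coordinates, and the user watches for changes on up to $k$ disjoint regions of unknown position and size. Rectangles and circles were both suggested as regions in [13]. Their costs turn out to differ by a power of $k$.

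**Many sources.** A stream merges the readings of $k$ devices with unknown reporting rates. Each device may drift in its own way, for instance across its own hyperplane.

### 1.2 Statistical Requirements

Points are independent. An *$(m,n)$ test at level $\epsilon$* receives $m$ points from $P$ and $n$ points from $Q$, and may be randomized. It must raise an alarm with probability at most $1/3$ whenever $P=Q$, and at least $2/3$ whenever $d_{\mathcal A}(P,Q)\ge\epsilon$. Nothing else is assumed about $P$ or $Q$. By symmetry we take $n\le m$.

### 1.3 A Discussion of Known Tests

For equal windows and fixed $\epsilon$, three exponents are known:

- $2/3$ for $k$ symbols [1, 6, 15];
- $4/5$ for $k$ intervals [10];
- $6/7$, up to logarithmic factors, for $k$ disjoint axis-parallel boxes in any fixed dimension $d\ge2$ [9].

For symbols, the trade-off between unequal windows is also known [3, 8]. These tests rest on equality of points or on the order of their coordinates, and they do not handle curved or oblique boundaries.

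### 1.4 Our Contributions

Theorems 3.1 and 4.1 give matching bounds in $k,m,n$ and $\epsilon$, for $n\le m\le k$ and $\epsilon\le1/8$. They apply to the regular $\kappa$-parameter families of Section 3. For equal windows and fixed $\epsilon\le 1/8$ they give the following lengths.

| Regions | $\kappa$ | Window length |
|---|---|---|
| $k$ disjoint discs | $3$ | $\Theta(k^{8/9})$ |
| $k$ disjoint ellipses of axis ratio at most $2$ | $5$ | $\Theta(k^{12/13})$ |
| $k$ disjoint balls in $\mathbb R^d$, $d\ge2$ | $d+1$ | $\Theta(k^{(2d+4)/(2d+5)})$ |
| a halfspace of $\mathbb R^d$ at each of $k$ sites | $d$ | $\Theta(k^{(2d+2)/(2d+3)})$ |

So $2/3,\,4/5,\,6/7$ begin an infinite sequence, and every term of it occurs. Theorem 3.2 shows that a polynomial saving over $k$ holds for all families of finite VC-dimension in our two layouts.

Section 2 outlines the test. Sections 3 and 4 state the upper and lower bounds, and Section 5 gives the components of the algorithm. Proofs are in the appendices.

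## 2 A Meta-Algorithm for Short Windows

A *batch of rate $m$* is a sample whose size is Poisson with mean $m$.

**Algorithm 1: ANCHOR_AND_COUNT**

1. Use a reference batch of rate $m$, the *splitters*, to partition the domain into cells.
2. Draw $\kappa$ more reference batches of rate $m$. The *anchor* $a_i$ of a cell is the first point of batch $i$ in that cell, if there is one.
3. From the anchors of each cell $J$, build a list $\mathcal B_J$ of boundedly many subsets of $J$, including $J$.
4. Draw a reference batch and a current batch, both of rate $n$. Let $X_B$ and $Y_B$ be their counts in $B$, and compute
$$Z=\sum_J\sum_{B\in\mathcal B_J}\big[(X_B-Y_B)^2-X_B-Y_B\big].$$
5. Raise an alarm if $Z\ge n^2\tau/2$, for a threshold $\tau$ fixed in the analysis.

Here is an informal account of the trade-off. A typical region carries discrepancy $\epsilon/k$. It becomes visible when $\kappa$ reference points locate its boundary and two more points fall where $P$ and $Q$ differ. The total signal is therefore about $k(m\epsilon/k)^\kappa(n\epsilon/k)^2$. Cells have mass about $1/m$, so the noise is about $n/\sqrt m$. Comparing the two gives the formula in the abstract.

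## 3 Families of Regions

### 3.1 Technical Preliminaries

Let $\mathcal G$ be a family of measurable subsets of a space $X$. We call its members *shapes*.

**Definition 1 (Layouts).**

- In the *sited layout* the domain is $\{1,\dots,k\}\times X$. A *configuration* is a collection of sets $\{i\}\times G_i$ with $G_i\in\mathcal G$, at most one for each site $i$.
- In the *free layout* the domain is $X=\mathbb R^d$, and a configuration is a collection of at most $k$ pairwise disjoint shapes. Here we always require $\mathcal G$ to be *fat*. This means that shapes have finite positive diameter, and that for some $\beta$ and all $\rho>0$, at most $\beta$ pairwise disjoint shapes of diameter at least $\rho$ meet any cube of side $2\rho$.

In either layout, $\mathcal A$ consists of the unions of configurations.

Grouping terms by sign shows that
$$\tfrac12 d_{\mathcal A}(P,Q)\ \le\ \sup\sum_{G}|P(G)-Q(G)|\ \le\ d_{\mathcal A}(P,Q),\tag{1}$$
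where the supremum is over configurations and the sum is over their members.

**Definition 2 (Parameters).** Let $\kappa\ge1$. The family $\mathcal G$ is a *$\kappa$-parameter family* if every shape has the form $\{f\ge0\}$, where $f$ lies in one of finitely many $\kappa$-dimensional affine spaces of measurable real functions.

**Definition 3 (Regularity).** A $\kappa$-parameter family on $\mathbb R^d$ is *regular* if there are polynomials $f_0,g_1,\dots,g_\kappa$ and a point $x_0$ with the following properties.

- $\{f_0+\sum_i w_ig_i\ge0\}\in\mathcal G$ for all sufficiently small $w\in\mathbb R^\kappa$.
- $f_0(x_0)=0$ and $\nabla f_0(x_0)\ne0$.
- No nontrivial linear combination of the $g_i$ vanishes on a neighbourhood of $x_0$ in $\{f_0=0\}$.

In the free layout we also require that these shapes lie in a common bounded set and that $\mathcal G$ is closed under translation.

Halfspaces in $\mathbb R^d$ have $\kappa=d$, as one sees by scaling one linear coefficient to $\pm1$. They are regular, with $f_0=x_d$ and the functions $1,x_1,\dots,x_{d-1}$ as the $g_i$.

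For balls and ellipsoids with $d\ge2$, take $f_0=1-|x|^2$. Balls arise by adding affine functions, so $\kappa=d+1$. Ellipsoids arise by adding harmonic polynomials of degree at most two, so $\kappa=d(d+3)/2$. A harmonic polynomial that vanishes on a patch of the sphere vanishes on the whole sphere, and is therefore zero. This gives regularity.

Balls, and ellipsoids of axis ratio at most $2$, are fat. To see this, shrink each shape to diameter $\rho$ about one of its points in the cube, and compare volumes.

Constants $c,C$ may depend on $\mathcal G$. Unless we say otherwise, they do not depend on $k,m,n$ or $\epsilon$.

### 3.2 Statistical Guarantees

**Theorem 3.1.** Let $\mathcal G$ be a $\kappa$-parameter family, in either layout. Let $0<\epsilon\le1$ and $n\le m\le k$. An $(m,n)$ test at level $\epsilon$ exists if
$$m^{2\kappa+1}n^2\epsilon^{2\kappa+4}\ge Ck^{2\kappa+2}.\tag{2}$$

For general families, step 3 uses maps that reconstruct a set from finitely many points. We assume that these maps are measurable, which is automatic when $X$ is countable.

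**Theorem 3.2.** Let $\mathcal G$ have finite VC-dimension $v\ge1$, and let $0<\epsilon\le1$.

(a) There is an integer $\kappa\le2^{O(v)}$, independent of $\epsilon$, such that in either layout an $(m,m)$ test at level $\epsilon$ exists whenever $m\le k$ and
$$m^{2\kappa+3}\epsilon^{2\kappa+4}\ge Ck^{2\kappa+2}\log^{2\kappa}(2k).$$

(b) In the sited layout, for fixed $\epsilon$ and $k\to\infty$, equal windows of length $O(k^{1-c_\epsilon/v})$ suffice. Here $c_\epsilon>0$ depends only on $\epsilon$.

## 4 Tight Bounds

**Theorem 4.1.** Let $\mathcal G$ be a regular $\kappa$-parameter family, in either layout. Let $0<\epsilon\le1/8$ and $1\le n\le m\le k$. If an $(m,n)$ test at level $\epsilon$ exists, then
$$m^{2\kappa+1}n^2\epsilon^{2\kappa+4}\ge ck^{2\kappa+2}.$$

The hard distributions lie in a thin band around the boundary of a randomly perturbed shape. The perturbation absorbs the information in the first $\kappa$ points. One more point reveals a single residual, whose sign is random and whose size is masked by the random width of the band. So $\kappa+2$ points from one region are needed to see anything. A few heavier, unchanged regions then conceal the rare occasions on which this happens.

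**Corollary 1.** Let $\mathcal G$ be as in Theorem 4.1. For $Ck^{-1/(2\kappa+4)}\le\epsilon\le1/8$, the least length of two equal windows is
$$\Theta\Big(k^{\frac{2\kappa+2}{2\kappa+3}}\,\epsilon^{-\frac{2\kappa+4}{2\kappa+3}}\Big).$$

**Corollary 2.** Let $\mathcal G$ be as in Theorem 4.1, fix $\epsilon\le1/8$, and let $k$ be large. For all $n\le m$, including $m>k$, the condition
$$n\gtrsim\max\Big\{\sqrt k,\ \frac{k^{\kappa+1}}{m^{\kappa+1/2}}\Big\}$$
is necessary and sufficient for an $(m,n)$ test, with constants that depend on $\mathcal G$ and $\epsilon$.

Upper halfspaces in $\mathbb R^v$ have VC-dimension $v$ and are regular with $\kappa=v$. Combining this with Theorem 3.2(b), the worst exponent over sited families of VC-dimension $v$ is $1-\Theta(1/v)$ for each fixed $\epsilon\le1/8$.

Theorem 4.1 also limits stream detectors that do not use windows. Suppose a detector has false alarm probability at most $1/3$ over $m+n$ points. Suppose also that it reports every change of size $\epsilon$ that follows point $m$ within $n$ further points, with probability at least $2/3$. Then it is an $(m,n)$ test, however much memory it has.

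## 5 Algorithms

**Cells.** Attach an independent uniform tag in $[0,1]$ to each point, and extend $P$, $Q$ and the shapes to tagged points. We order the tagged points as follows.

- In the sited layout, compare the site and then the tag.
- In the free layout, compare the orthant, then the interleaved binary digits of $|x_1|,\dots,|x_d|$ (the Morton order), and then the tag. Every dyadic cube, reflected into its orthant, is an interval of this order.

The cells are the intervals between consecutive splitters, including the two end intervals. In the sited layout we also cut between sites.

Put $\ell_J=1+mP(J)$. Given a configuration, a *piece* is a nonempty intersection $H$ of one of its members with a cell $J$, and we write $\ell_H=\ell_J$. Pieces are pairwise disjoint.

**Lemma 5.1.** We have $E\sum_JP(J)^2\le2/m$ and $E\sum_JP(J)^4\le24/m^3$. For every fixed configuration, $E\sum_H\ell_H\le C(k+m)$.

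**Lists.** Let $F=f_0+\operatorname{span}(g_1,\dots,g_\kappa)$ be one of the affine spaces of Definition 2. We call LIST$(J;f_0;g_1,\dots,g_\kappa)$, and let $\mathcal B_J$ be the union of the results over these spaces.

**Algorithm 2: LIST$(S;f_0;g_1,\dots,g_j)$**

1. If $j=0$, output $S$, $S\cap\{f_0\ge0\}$ and $S\cap\{f_0>0\}$, and stop.
2. Split $S$ into $S_+,S_0,S_-$ by the sign of $g_j$. Output $S$, $S_+$ and $S_-$.
3. Call LIST$(S_0;f_0;g_1,\dots,g_{j-1})$.
4. If the anchor $a_j$ exists and $g_j(a_j)\ne0$, write $\tilde g=g-\frac{g(a_j)}{g_j(a_j)}g_j$ for any function $g$. Call LIST$(S_s;\tilde f_0;\tilde g_1,\dots,\tilde g_{j-1})$ for $s=+$ and for $s=-$.

Step 4 restricts the affine space to the functions that vanish at $a_j$. The output has at most $3^{\kappa+2}$ sets.

The anchors come from $P$ alone, so they give no control over where $Q$ puts its mass. The next lemma deals with this by moving a boundary only in the direction in which $Q$-mass can help.

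**Lemma 5.2.** Fix a cell $J$ and $H=J\cap\{f\ge0\}$ with $f\in F$. Let $\delta=3^{-\kappa}|P(H)-Q(H)|>0$. With probability at least $\min\{1,m\delta/(2\kappa\ell_J)\}^\kappa$ over the anchors, there are $B\in\mathcal B_J$ and $K\subseteq H$ for which one of the following holds:

- $(+)$ $K\subseteq B$, $\ Q(K)-P(K)\ge\delta$, and $P(B\setminus K)\le\delta/2$;
- $(-)$ $B\subseteq K$, $\ P(K)-Q(K)\ge\delta$, and $P(K\setminus B)\le\delta/2$.

**Counting.** Define
$$D=\sum_J\sum_{B\in\mathcal B_J}(P(B)-Q(B))^2.$$

**Lemma 5.3.** Fix a partition with
$$\sum_JP(J)^2\le200/m,\qquad\max_JP(J)^2\le50\,m^{-3/2}.\tag{3}$$
Suppose the lists are independent across cells, and each contains its cell and has at most $b$ members. Let $\sqrt m\le n\le m$ and $\tau\ge C_b/(n\sqrt m)$, where $C_b$ is large enough in terms of $b$. Then the alarm probability is at most $0.01$ if $P=Q$, and at least $0.98$ if $ED\ge1200\,b\tau$.

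Steps 1–3 use only the reference window, so the test is cheap to maintain on a stream. In the next theorem, an arithmetic operation, an evaluation of $f_0$ or $g_i$, and a comparison in the order above each have unit cost.

**Theorem 5.1.** Assume the hypotheses of Theorem 3.1, including (2). For $N\ge1$ and $0<p<1$, there is a detector with a reference window of $rm$ points and a sliding window of $rn$ points, where $r=O(\log(2N/p))$, that has these properties.

- On an unchanged stream, it raises an alarm within the first $N$ points with probability at most $p$.
- Suppose the reference window comes from $P$, and the stream later produces $rn$ consecutive points from $Q$ with $d_{\mathcal A}(P,Q)\ge\epsilon$. Then it raises an alarm by the last of them with probability at least $1-p$.
- After preprocessing the reference window, it spends $O(r\log(2k))$ operations per point.

## 6 Related Work

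The $\mathcal A$-distance, the two-window scheme and the false alarm criterion of Theorem 5.1 come from [13]. Bun, Desai and Ferreira Pinto [5] study testing against bounded families of distinguishers, including VC and Rademacher bounds for a known reference distribution.

The closest results are those of Diakonikolas, Kane and Nikishkin [10] for intervals, and of Diakonikolas, Kane and Liu [9] for boxes. Corollary 1 with $\kappa=1$ has the same form as the term $k^{4/5}\epsilon^{-6/5}$ in [10]. Formally putting $\kappa=0$ in (2) gives the trade-off for symbols in [3, 8]. To our knowledge, no tight bound was known for balls, ellipsoids, or sited halfspaces in dimension at least two.

Several of our ingredients are borrowed.

- The summand of $Z$ is the $\ell_2$ statistic of [6], and the use of a preliminary sample to break up heavy cells follows [8].
- Sets spanned by sample points are central to [9].
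- Pinning a linear inequality on sample points is familiar from sample compression [2, 12] and from counting nearby vertices in arrangements [7].
- The packing property of fat objects is standard in computational geometry [11].
- Hiding light elements behind heavy ones goes back to [1, 15]. Local constructions that look unchanged on two or three points appear in [10] and [9].

The new steps are the one-sided pinning of Lemma 5.2, its accumulation over many pieces in one cell, and a construction that hides a change from $\kappa+1$ points for every regular family.

## 7 Conclusions and Future Work

For regular families, the cost of detecting a change on $k$ regions with windows of at most $k$ points is set by the number of parameters of one region. Every family of finite VC-dimension allows a polynomial saving in our two layouts.

Several questions remain. We have not determined the dependence on $\epsilon$ when the windows must exceed $k$, and we do not treat overlapping or thin shapes in the free layout. Our hard distributions use a very wide range of scales, so data of bounded precision may be easier. Our test raises an alarm but does not recover the $k$ regions. Finally, we do not know whether $(2v+2)/(2v+3)$ is the exact worst exponent for VC-dimension $v$.

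## A Proof of Lemmas 5.1, 5.2 and 5.3

*Proof of Lemma 5.1.* Because of the tags, the order has no ties almost surely. Mapping each point to its $P$-quantile therefore turns the splitters into a Poisson process of rate $m$ on $[0,1]$.

The mass of the cell at any fixed position is stochastically dominated by a sum of two independent exponential variables of mean $1/m$. Its mean is thus at most $2/m$, and its third moment is at most $24/m^3$. Averaging over a position drawn from $P$ gives the first two claims.

In the sited layout each cell contains at most one piece, so $E\sum_H\ell_H\le E\sum_J\ell_J\le k+2m$.

In the free layout, cover each shape $G$ of diameter $\rho_G$ by at most $3^d$ dyadic cubes with side in $[\rho_G,2\rho_G)$. Each cube is an interval of the order. A cell that meets $G$ either straddles an end of one of these intervals or lies inside one of them.

At most one cell straddles a given end, and its expected contribution to $\sum_H\ell_H$ is at most $3$. Pairs $(G,J)$ of this first kind contribute at most $6\cdot3^dk$ in expectation.

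For the second kind, fix $J$, and let $\rho$ be the least diameter among the shapes paired with it. Then $J$ lies in a cube of side $2\rho$, and all these shapes meet that cube. By fatness there are at most $\beta$ of them. Such pairs contribute at most $\beta E\sum_J\ell_J\le\beta(2m+1)$. □

*Proof of Lemma 5.2.* We use two facts. First, for $T\subseteq J$ with $P(T)>0$, the inequality $1-e^{-x}\ge x/(1+x)$ gives
$$\Pr[a_j\in T]=(1-e^{-mP(J)})\frac{P(T)}{P(J)}\ge\frac{mP(T)}{\ell_J}.\tag{4}$$
Second, let $\nu$ be a finite measure of total mass at least $\eta>0$, and let $t$ be a real function. Then
$$\nu\{a:\nu(t<t(a))\le\eta\}\ge\eta.\tag{5}$$
Indeed, put $u^*=\sup\{u:\nu(t<u)\le\eta\}$. The set in (5) contains $\{t\le u^*\}$, which has mass at least $\eta$.

Let $\eta=\delta/(2\kappa)$. We follow one branch of the recursion, whose current set we call $S$, and put $K=H\cap S$. We maintain a function $f$ in the current affine space and a set $E$ equal to $S\cap\{f\ge0\}$ or $S\cap\{f>0\}$. Initially $E=K=H$.

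*Case $Q(H)>P(H)$.* The invariant after $i$ steps is
$$K\subseteq E,\qquad P(E\setminus K)\le i\eta,\qquad (Q-P)(K)\ge3^{\kappa-i}\delta.$$
Let $j=\kappa-i\ge1$. Choose $s\in\{+,0,-\}$ so that $K\cap S_s$ carries at least a third of the discrepancy of $K$. Replace $S,K,E$ by their intersections with $S_s$.

If $s=0$, delete the $g_j$ component of $f$. This does not change $f$ on $S$, and we follow step 3 of LIST.

Otherwise, define $t(x)=-f(x)/|g_j(x)|$ on $S$. Then $E$ is $\{t\le0\}$ or $\{t<0\}$. If $P(S\setminus E)<\eta$, stop and take $B=S$, which is output in step 2 of LIST. If not, (5) shows that
$$T=\{a\in S\setminus E:\ P(x\in S\setminus E:\ t(x)<t(a))\le\eta\}$$
has $P(T)\ge\eta$. We require that $a_j\in T$.

The function $f'=f+s\,t(a_j)g_j$ equals $|g_j(x)|\,(t(a_j)-t(x))$ on $S$. It vanishes at $a_j$, so it belongs to the affine space of step 4. The set $E'=S\cap\{f'>0\}$ contains $E$, and $P(E'\setminus E)\le\eta$. We continue with $f'$ and $E'$.

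*Case $P(H)>Q(H)$.* The invariant is now
$$E\subseteq K,\qquad P(K\setminus E)\le i\eta,\qquad (P-Q)(K)\ge3^{\kappa-i}\delta.$$
Choose $s$, restrict the sets, and handle $s=0$ as before. If $s\ne0$, then after restriction $P(E)\ge\delta-i\eta\ge\eta$. By (5) applied to $-t$, the set
$$T=\{a\in E:\ P(x\in E:\ t(x)>t(a))\le\eta\}$$
has $P(T)\ge\eta$. We require that $a_j\in T$, and continue with the same $f'$ and with $E'=S\cap\{f'\ge0\}$. Then $E'\subseteq E$ and $P(E\setminus E')\le\eta$.

In both cases, if we reach $j=0$ then $E$ is output, and we take $B=E$. The accumulated error is at most $\kappa\eta=\delta/2$. There are at most $\kappa$ requirements $a_j\in T$, and each $T$ is determined by the anchors used earlier. Independence of the anchors and (4) give the stated probability. □

*Proof of Lemma 5.3.* Let $W=\sum_J(P(J)-Q(J))^2$. This is not random, and $W\le D$. We use the inequality
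$$(P+Q)(J)^2\le8P(J)^2+2(P(J)-Q(J))^2.\tag{6}$$

We first show that $ED\ge1200b\tau$ implies $D\ge\tau$ with probability at least $0.99$. This is clear if $W\ge\tau$. Otherwise, by (3) and (6), each cell contributes at most $b(400m^{-3/2}+2\tau)$ to $D$. This is at most $3b\tau$ if $C_b\ge400$, because $n\le m$. The contributions are independent, so $\operatorname{Var}D\le3b\tau\,ED$. Chebyshev's inequality gives
$$\Pr[D<ED/2]\le12b\tau/ED\le0.01.$$

Now fix the lists. For independent Poisson variables $X,Y$ with means $x,y$, the variable $(X-Y)^2-X-Y$ has mean $(x-y)^2$ and variance $2(x+y)^2+4(x-y)^2(x+y)$. Thus $EZ=n^2D$.

Put $\Gamma=\sum_J(P+Q)(J)^2$. Independence across cells and Cauchy–Schwarz within each cell give
$$\operatorname{Var}Z\le2b^2n^2\Gamma+4bn^3D\sqrt\Gamma.$$
Let $\bar D=\max(D,\tau)$. Since $n\ge\sqrt m$, we have $\bar D\ge C_b/(n\sqrt m)\ge C_b/n^2$. Hence, by (3) and (6),
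$$\Gamma\le1600/m+2D\le1602\,n^2\bar D^2/C_b.$$
For large $C_b$ it follows that $\operatorname{Var}Z\le n^4\bar D^2/400$. So $|Z-n^2D|<n^2\bar D/2$ with probability at least $0.99$. On this event there is no alarm if $D=0$, and there is an alarm if $D\ge\tau$. □

## B Proof of Theorems 3.1, 3.2 and 5.1

It suffices to analyze batches of rates $m$ and $n$. To use fixed windows, divide both rates by $100(\kappa+2)$ and report no change if a window runs out. By Markov's inequality this happens with probability at most $0.02$. The rescaling affects only the constant $C$.

*Proof of Theorem 3.1.* By Lemma 5.1 and Markov's inequality, (3) holds with probability at least $0.98$.

Suppose $d_{\mathcal A}(P,Q)\ge\epsilon$. By (1), we can fix a configuration with $\sum_G|P(G)-Q(G)|\ge\epsilon/3$. Write $\Delta_H=|P(H)-Q(H)|$ for its pieces, so that $\sum_H\Delta_H\ge\epsilon/3$. With probability at least $0.99$ we have $\sum_H\ell_H\le C_1k$, for a constant $C_1\ge1$. Fix a partition with these properties.

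Call $H$ *strong* if $\Delta_H/\ell_H\ge\epsilon/(6C_1k)$. The other pieces have total discrepancy at most $\epsilon/6$, so
$$\sum_{H\text{ strong}}\Delta_H\ge\epsilon/6.\tag{7}$$

For each piece for which the event of Lemma 5.2 occurs, choose sets $B_H,K_H$ as in that lemma, and write $\delta_H=3^{-\kappa}\Delta_H$. We claim that every listed set $B$ satisfies
$$(P(B)-Q(B))^2\ge\tfrac14\sum_{H:\,B_H=B}\delta_H^2.\tag{8}$$

A piece of type $(-)$ gives $(P-Q)(B)\ge\delta_H/2$, and a piece of type $(+)$ gives $(Q-P)(B)\ge\delta_H/2$. So the two types never share a set $B$. In type $(-)$ the set $B$ is a nonempty subset of $H$, so it serves only one piece, and (8) holds.

In type $(+)$, the sets $K_H$ are disjoint subsets of $B$. The remainder of $B$ has $P$-mass at most $\delta_{H_1}/2$, where $H_1$ is any one of these pieces. Hence
$$(Q-P)(B)\ge\sum_H\delta_H-\delta_{H_1}/2\ge\tfrac12\sum_H\delta_H,$$
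which gives (8).

Sum (8) over $B$ and take the expectation over the anchors. Lemma 5.2, (7) and $\ell_H\ge1$ give
$$ED\ \ge\ c\sum_{H\text{ strong}}\Delta_H^2\min\Big\{1,\frac{m\Delta_H}{\ell_H}\Big\}^{\kappa}\ \ge\ c'\,\frac{\epsilon^2}{k}\Big(\frac{m\epsilon}{k}\Big)^{\kappa}.\tag{9}$$

Let $\tau$ be the right side of (9) divided by $1200b$, where $b$ bounds the list size. It does not depend on $P$ or $Q$. For large $C$, condition (2) gives $\tau\ge C_b/(n\sqrt m)$. Since $m\le k$, it also gives $n^2\ge Ck\ge m$. Lemma 5.3 now shows that both error probabilities are below $0.1$. □

*Proof of Theorem 3.2.* Let $M=P+Q$ and $n=m$. Form each batch of splitters or anchors by merging, in random order, a batch of rate $m$ from each window. Redefine $\ell_J=1+mM(J)$.

The cells refine those made by the reference splitters alone, so (3) still holds with probability at least $0.98$. Lemma 5.1, applied to $M/2$ at rate $2m$, gives (7) as before. Each anchor has density at least $m/\ell_J$ with respect to $M$ on $J$.

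Say that $B$ *fits* a piece $H$ with $\Delta_H>0$ if $M(B\triangle H)\le\Delta_H/4$. In that case $|P(B)-Q(B)|\ge3\Delta_H/4$. No set fits two pieces, because $M(H\triangle H')\ge\Delta_H+\Delta_{H'}$. Therefore
$$ED\ge\tfrac12\sum_H\Delta_H^2\,\Pr[\text{some listed set fits }H].\tag{10}$$

(a) We use the theorem of Moran and Yehudayoff [14] in the following form. There are $\kappa\le2^{O(v)}$ and finitely many maps $\phi_1,\dots,\phi_s$ from $X^\kappa$ to subsets of $X$ with this property: for every $G\in\mathcal G$ and every nonempty finite $S\subseteq X$, some $\phi_i(a)$ with $a\in S^\kappa$ agrees with $G$ on $S$. Labels and side information are absorbed in the index $i$.

Let $\mathcal B_J$ consist of $J$ and all sets $J\cap\phi_i(a)$, where $a$ is a tuple of anchors of $J$, with repetitions allowed.

Fix a piece $H\subseteq J$ and put $\theta=\Delta_H/(4M(J))$. Draw $L$ points from $M$ conditioned on $J$. Consider the sets reconstructed from $\kappa$ of them. The probability that one of these agrees with $H$ on the sample and has error above $\theta$ is at most $sL^\kappa(1-\theta)^{L-\kappa}$. This is at most $1/2$ for $L=\lceil C\theta^{-1}\log(2/\theta)\rceil$.

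So with probability at least $1/2$, some $\kappa$ of the $L$ points produce a fitting set. By the union bound, $\kappa$ independent points do so with probability at least $1/(2L^\kappa)$. The density bound on the anchors then gives
$$\Pr[\text{some listed set fits }H]\ge\frac12\Big(\frac{mM(J)}{\ell_JL}\Big)^\kappa\ge c\Big(\frac{m\Delta_H}{\ell_H\log(16/\Delta_H)}\Big)^\kappa.$$

The hypothesis implies $\epsilon\ge1/k$, so $\log(16/\Delta_H)=O(\log(2k))$ for strong pieces. Thus (10) yields the bound (9) divided by $\log^\kappa(2k)$. Lemma 5.3 finishes the proof as before.

(b) In the sited layout each cell has at most one piece. The pieces with $\Delta_H<\epsilon M(J)/24$ therefore have total discrepancy at most $\epsilon/12$. Discard them from (7).

Let $\mathcal B_J$ contain $J$ and, for each pattern that $\mathcal G$ realizes on the anchors, the intersection of $J$ with one shape realizing it. By [4], $O((v/\theta)\log(2/\theta))$ independent points ensure, with probability at least $1/2$, that every consistent shape has error at most $\theta$. Let $\kappa$ be this number for $\theta=\epsilon/96$.

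Each remaining piece is then fitted with probability at least
$$\tfrac12(mM(J)/\ell_J)^\kappa\ge\tfrac12(m\Delta_H/\ell_H)^\kappa.$$
So (9) holds, with constants that now depend on $\epsilon$. By Lemma 5.3, windows of length $O(k^{1-1/(2\kappa+3)})$ suffice, and $\kappa=O_\epsilon(v)$. □

*Proof of Theorem 5.1.* Run $r$ independent copies of the test on disjoint blocks of the two windows, and raise an alarm when a majority do. Each copy draws its batch sizes once, and each point is tagged on arrival.

At any fixed time the copies are independent. By Hoeffding's inequality the majority errs with probability at most $p/N$. This gives the detection claim, and a union bound over time gives the false alarm claim.

When the window slides, each copy gains and loses at most one point. We find the cell of each such point by binary search and update boundedly many terms of $Z$. □

## C Proof of Theorem 4.1 and Its Corollaries

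Write $\|\cdot\|$ for the total variation norm of a signed measure.

**Lemma C.1.** Let $\mathcal G$ be regular and let $\gamma>0$. There is a random triple $(R,h,G)$, consisting of a probability measure, a $\pm1$-valued function and a shape, with these properties:

1. $\int h\,dR=0$ and $|\int_Gh\,dR|=1/2$.
2. $(R,h)$ and $(R,-h)$ have the same law.
3. $\|E[R^{\otimes i}\otimes(hR)^{\otimes j}]\|\le\gamma$ whenever $j\ge1$ and $i+j\le\kappa+1$.

The support of $R$ lies in a fixed bounded set. In the free layout, so does $G$.

*Proof.* Choose analytic coordinates $(z,y)$ on a small box around $x_0$, with $y=f_0$. Put $\varphi(z)=(g_1(z,0),\dots,g_\kappa(z,0))$.

By regularity, $\langle w,\varphi\rangle$ is a nonzero analytic function for each $w\ne0$, so its zero set has measure zero. It follows by induction on the rows that, for independent uniform $z_1,\dots,z_{\kappa+1}$, the matrix $A$ with rows $\varphi(z_i)$ has rank $\kappa$ almost surely.

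Take $L$ large and then $\lambda>0$ small. Draw $w$ uniformly from $[-1,1]^\kappa$, and independently draw $\log s$ uniformly from $[-2L,-L]$. Given $(w,s)$, let $R^\pm$ be the law of $(z,y)$, where
$$y=\lambda\big(-\langle w,\varphi(z)\rangle\pm sU\big),$$
$z$ is uniform, and $U$ is independent and uniform on $[1,2]$. Let $G=\{f_0+\lambda\sum_iw_ig_i\ge0\}$.

On the support of $R^\pm$, the function defining $G$ equals $\pm\lambda sU+O(\lambda^2)$. If $\lambda$ is small enough compared with $e^{-2L}$, then $R^+(G)=1$ and $R^-(G)=0$. Let $R=(R^++R^-)/2$, and let $h$ be $2\cdot\mathbf 1_G-1$ times an independent fair sign. Properties 1 and 2 follow.

For property 3 we may assume $i+j=\kappa+1$, since the other cases are marginals. For odd $j$ the measure is zero by property 2.

For $\sigma\in\{\pm1\}^{\kappa+1}$, let $M_\sigma=E\bigotimes_lR^{\sigma_l}$ and $\bar M_\sigma=(M_\sigma+M_{-\sigma})/2$. For even $j\ge2$, the measure in property 3 is
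$$2^{-\kappa-1}\sum_\sigma\sigma_{i+1}\cdots\sigma_{\kappa+1}\,\bar M_\sigma.$$
Its coefficients sum to zero. So it suffices to show that, as $L\to\infty$, all the $\bar M_\sigma$ are within $o(1)$ of one law, uniformly in $\lambda$.

Condition on $z_1,\dots,z_{\kappa+1}$ and $U_1,\dots,U_{\kappa+1}$. Let $e$ be a unit vector orthogonal to the range of $A$, chosen as a function of $A$. Write
$$(\sigma_lU_l)_l=A\zeta+re.$$
Almost surely $r\ne0$. Under $\bar M_\sigma$, the vector of $y$-coordinates is
$$\lambda\big[-A(w-\xi s\zeta)+\xi sr\,e\big],$$
where $\xi$ is an independent fair sign.

Given $(s,\xi)$, replacing $w-\xi s\zeta$ by $w$ changes the law by at most $e^{-L}\|\zeta\|_1$ in norm. Replacing $\xi sr$ by $\xi s$ then changes it by at most $2\,|\log|r||/L$. Both bounds tend to zero, and neither involves $\lambda$. The resulting vector $\lambda[-Aw+\xi se]$ does not depend on $\sigma$ or on the $U_l$. Bounded convergence over the conditioning completes the proof. □

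*Proof of Theorem 4.1.* Take $k$ independent copies $(R_l,h_l,G_l)$ from Lemma C.1, which we call *slots*. Place them at the $k$ sites or, in the free layout, at translates that are far apart. Put
$$\rho=n/m,\qquad q=\frac{m}{200k},\qquad\mu=\frac{2000\,\epsilon m}{k}\le250.$$

Each slot is independently *heavy* with probability $q$, and *light* otherwise. For an arbitrary fixed point $x^*$, let
$$I=200m\,\delta_{x^*}+\sum_{l\text{ heavy}}R_l+\mu\sum_{l\text{ light}}R_l.$$
Under the null hypothesis let $I'=I$. Under the alternative, obtain $I'$ from $I$ by replacing $R_l$ with $(1+h_l)R_l$ in every light slot. Both measures have the same total mass $\Lambda\ge200m$. Set $P=I/\Lambda$ and $Q=I'/\Lambda$.

*Separation.* By Markov's inequality, with probability at least $0.99$ at most $m/2$ slots are heavy. In that case at least $k/2$ slots are light, and $\Lambda\le201m+\mu k\le451m$. Under the alternative, (1) then gives
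$$d_{\mathcal A}(P,Q)\ge\frac k2\cdot\frac{\mu}{2\Lambda}=\frac{500\,\epsilon m}{\Lambda}\ge\epsilon.$$

*Reduction.* Suppose an observer sees Poisson processes with intensities $I$ and $\rho I'$, independent given $(I,I')$, with each point marked by its slot. With probability at least $0.98$ they contain at least $m$ and $n$ points respectively. In random order, these points are independent samples from $P$ and $Q$.

An $(m,n)$ test would therefore distinguish the two hypotheses with total error at most $2/3+0.05$. The two laws of the observation would then be at total variation distance more than $1/4$.

*One slot.* The observations in different slots are independent, and the points contributed by $\delta_{x^*}$ have the same law under both hypotheses. Let $N_0$ and $N_1$ be the two laws of the observation in one slot.

A slot of weight $u\in\{1,\mu\}$ yields $i$ reference points and $j$ current points with probability
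$$\pi_u(i,j)=e^{-u(1+\rho)}\frac{u^{i+j}\rho^j}{i!\,j!}.$$
Given these counts, the points have law $M_{ij}=E[R^{\otimes(i+j)}]$. The exception is a light slot under the alternative, where they have law
$$M'_{ij}=E\big[R^{\otimes i}\otimes((1+h)R)^{\otimes j}\big].$$
Bounding $N_0$ from below by its heavy part, we get
$$\chi^2(N_1\|N_0)\le\sum_{i,j}\frac{\pi_\mu(i,j)^2}{q\,\pi_1(i,j)}\,\chi^2(M'_{ij}\|M_{ij})\le\frac{e^2}{q}\sum_{i,j}\frac{\mu^{2(i+j)}\rho^j}{i!\,j!}\,\chi^2(M'_{ij}\|M_{ij}).$$

Since $0\le1+h\le2$, we have $M'_{ij}\le2^jM_{ij}$. The last factor is bounded in three cases:

- It is zero if $j\le1$, by property 2.
- It is at most $2^j\|M'_{ij}-M_{ij}\|\le4^j\gamma$ if $i+j\le\kappa+1$, by property 3.
- It is at most $2^j$ in the remaining case, where $j\ge2$ and $i+j\ge\kappa+2$.

As $\mu$ is bounded and $\rho\le1$, summing the series gives
$$\chi^2(N_1\|N_0)\le\frac Cq\big(\mu^{2\kappa+4}\rho^2+\gamma\big).$$

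*All slots.* Substituting the values of $q,\mu,\rho$,
$$k\,\chi^2(N_1\|N_0)\le C'\,\frac{m^{2\kappa+1}n^2\epsilon^{2\kappa+4}}{k^{2\kappa+2}}+C'\,\frac{k^2}{m}\,\gamma.$$
We may choose $\gamma$ as small as we like. If the inequality of the theorem fails for a small enough $c$, the right side is at most $0.01$. The total variation distance between $N_0^{\otimes k}$ and $N_1^{\otimes k}$ is then at most $\frac12\sqrt{e^{0.01}-1}<1/4$. This contradicts the reduction. □

*Proof of Corollaries 1 and 2.* In the range of Corollary 1, the choice $m=n=k$ satisfies (2). The least window length is therefore at most $k$, and both theorems apply to it.

For $m\le k$, Corollary 2 follows directly from the two theorems, since the second term of the maximum is the larger. For $m>k$, sufficiency follows from Theorem 3.1 by using only $k$ reference points and at most $k$ current points.

It remains to show that $n\gtrsim\sqrt k$ is necessary for every $m$. Let $P=\frac1k\sum_lR_l$. Compare $Q=P$ with $Q=\frac1k\sum_l(1+h_l)R_l$, which is at distance at least $1/2$ from $P$.

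The slots of the sampled points have the same law under both hypotheses. Given that no two current points share a slot, property 2 shows that the data have the same law as well. Two current points share a slot with probability at most $n^2/(2k)$. A test needs total variation distance at least $1/3$, so $n^2\ge2k/3$. □
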